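# Deciding Regular Separability of Elementary Relations over Algebraic Data Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariants of programs over algebraic data types (ADTs) can be represented by tree automata, or by first-order formulas with size constraints. The two representations are incomparable. We ask when a safety proof of the second kind can be replaced by one of the first.

We prove that, over every ADT signature, it is decidable whether two relations defined by such formulas are separated by a tree automaton. For existential formulas over a fixed signature, the problem is coNP-complete. In that case a single transition table, depending only on the length of the formulas, separates every separable pair. It has doubly exponentially many states, which is unavoidable over binary trees.

As a consequence, we decide whether a recursion-free system of Horn clauses has a regular invariant. For recursive clauses that only build terms, we decide whether a given first-order invariant extends to a regular one. For general recursive clauses, both questions are undecidable, even if the least model is defined by $x=y$.

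## 1 Introduction

Kostyukov, Mordvinov and Fedyukovich [15] compared three classes of invariants for programs over ADTs: first-order formulas (Elem), first-order formulas with size constraints (SizeElem), and tree automata (Reg). They showed that Reg is incomparable with the other two classes.

The overlap of the classes is less well understood. Their program *IncDec* has the invariant $y=S(x)$, $x=S(y)$. Neither relation is regular, but counting modulo 3 relaxes them to a regular invariant. Their program *Diag* has the invariant $x=y$, $x\neq y$, and no relaxation works. Can an algorithm tell these two situations apart? A finite model finder alone cannot, because in the second situation it runs forever.

This is a separation problem: we look for a regular relation that contains the invariant and avoids the error states. Two special cases have been solved. Over Peano numbers, it is the separability of semilinear sets by recognizable sets, which is decidable [4] and coNP-complete [20]. For relations defined by term equalities alone, a theorem of Hobby [10] shows that disjointness suffices. For automatic relations, on the other hand, the problem was recently proved undecidable [2].

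Our first contribution is a decision procedure for the whole class SizeElem, over any many-sorted signature (Theorems 7 and 8). For existential formulas over a fixed signature it runs in coNP, so trees and disequalities cost no more than numbers do. The main difficulty is absent from both special cases: disequalities and sizes interact through the number of terms of a given size that reach a given state of an unknown automaton.

Our second contribution is an explicit automaton that is universal for separating existential formulas of a given length. It inspects the top of a term. Below the top, it recognizes small subterms, counts sizes modulo a constant, checks the parity of periodic branches, and tests finitely many languages fixed by the signature. No other ability of tree automata helps.

Our third contribution concerns programs. Over a fixed signature and with existential constraints, the existence of a regular invariant for recursion-free clauses is in coNEXPTIME, and it is complete for this class over binary trees (Theorem 9). For *generative* clauses, which do not inspect the terms they build, we decide whether a given invariant extends to a regular one (Theorem 10). Without a restriction on the clauses, these problems are undecidable (Theorem 11).

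## 2 Motivating Example

**Example 1** (*Twins*). Consider lists of Peano numbers. Let $t_1=cons(n,nil)$ and $t_2=cons(n,cons(n,nil))$. For $k=1,2$, the system $\mathit{Twins}_k$ is

$$\top\to same(t_k,t_k),$$
$$same(x,y)\land x\neq y\land size(x)=size(y)\to\bot .$$

Both systems have the invariant $x=y$. The first also has a regular invariant, namely "$x$ and $y$ are one-element lists".

The second has no regular invariant. Every automaton sends two numbers $i<j$ to the same state. If it accepts the pair $([i,i],[i,i])$, then it accepts $([i,j],[j,i])$, which violates the query.

Thus an automaton that loses track of two subterms lets size move between them, and this creates enough terms to satisfy a disequality. Condition (D4) below captures this effect.

## 3 Preliminaries

**Terms.** We fix a finite many-sorted signature of constructors in which every sort has a ground term. Polynomials and complexity bounds may depend on the signature. The size of a term is its number of constructors, and $\mathbb T_\sigma^n$ is the set of ground terms of sort $\sigma$ and size $n$.

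A *context* is a ground term with one hole. A *loop* is a context of positive size whose hole has the sort of its root. A *path* is a sequence of pairs (constructor, argument index), read from the root. The subterm of $t$ at path $p$, if it exists, is $t|_p$.

**Regular relations.** A *congruence* always means a congruence of finite index on ground terms that relates only terms of the same sort. Its classes are the states of a deterministic tree automaton. The *saturation* of a relation consists of all tuples componentwise congruent to one of its tuples. A relation is *regular* if it equals its saturation under some congruence. This is the class Reg of [15], also known as the recognizable relations. Relations $X$ and $Y$ are *separable* if some regular relation contains $X$ and is disjoint from $Y$.

A congruence yields a *refined signature*, whose sorts are the classes and whose constructors are the transitions. The terms of sort $q$ correspond to the members of the class $q$, with the same sizes.

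**Formulas.** An *existential formula* is built with $\land,\lor,\exists$ from atoms $s=t$, $s\neq t$, and linear inequalities over integer variables and expressions $size(t)$. Numbers are written in binary. Allowing negation gives the language of SizeElem. The arguments of relations and predicates always have ADT sorts.

A *soft formula* is an existential formula that may also contain atoms $s\approx t$. It is evaluated *under a congruence*, which interprets $\approx$. A formula is *equational* if its only atoms are $s=t$ and $s\approx t$. When discussing satisfiability, we rename bound variables apart and drop the quantifiers.

**Definition 1.** A soft formula is *inevitable* if it is satisfiable under every congruence.

Soft atoms occur only positively, so a solution under one congruence is a solution under every coarser one. The relations defined by $\varphi_1$ and $\varphi_2$ are inseparable iff the following formula is inevitable:

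$$\varphi_1(\bar x)\land\varphi_2(\bar y)\land\bar x\approx\bar y. \tag{1}$$

**Constrained Horn clauses.** A constrained Horn clause (CHC) has the form $\varphi\land Q_1(\bar t_1)\land\dots\land Q_k(\bar t_k)\to H$. Unless stated otherwise, the constraint $\varphi$ is existential. The clause is a *query* if $H=\bot$, and *definite* if $H$ is a predicate atom. An *invariant* of a finite system is an interpretation of its predicates that satisfies all clauses, including the queries.

## 4 Deciding Inevitability

In this section, we introduce finite descriptions of solutions, called diagrams. We show that a suitable diagram can be realized under every congruence. We then extract such a diagram from a solution under one particular congruence.

### 4.1 Counting Terms

A *ray* is a set $\{C[D^j[s]]\mid j\ge0\}$, where $C$ is a context, $D$ is a loop and $s$ is a ground term. A ray is regular and has at most one term of each size.

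**Lemma 1.** *From the signature one can compute positive integers $\rho,B$, a finite set $\mathcal R$ of rays, and a division of the pairs $(\sigma,r)$ with $r\in\mathbb Z/\rho$ into* thin *and* thick *ones, such that for all $n\equiv r\pmod\rho$:*

- *if $(\sigma,r)$ is thin, then $|\mathbb T_\sigma^n|\le B$, and for $n>B$ every term of $\mathbb T_\sigma^n$ lies on a ray of $\mathcal R$;*
- *if $(\sigma,r)$ is thick, then $|\mathbb T_\sigma^n|\ge n/B-B$.*

*Proof.* See Appendix A. □

Given a number $N$, put $b=B(2B+N)$. A pair $(\sigma,n)$ is *wide* if $n>b$ and $(\sigma,n\bmod\rho)$ is thick. Otherwise it is *narrow*. A term is wide or narrow according to its sort and size.

A *track* is a ray of $\mathcal R$, or a singleton $\{t\}$ with $size(t)\le b$. We write $R\langle n\rangle$ for the term of size $n$ on the track $R$, if there is one.

**Lemma 2.**

1. *If $(\sigma,n)$ is wide, then $|\mathbb T_\sigma^n|>B+N$.*
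2. *Every narrow term lies on a track, and its subterms are narrow.*
3. *For given tracks, the conditions "$R\langle n\rangle$ exists", $R\langle n\rangle\ne R'\langle n'\rangle$, and $R\langle n\rangle=f(R_1\langle n_1\rangle,\dots,R_k\langle n_k\rangle)$ have existential Presburger definitions computable in time polynomial in $N$.*

*Proof.* See Appendix A. □

Intuitively, wide terms are so plentiful that disequalities can be satisfied greedily. Narrow terms are so scarce that arithmetic describes them exactly.

### 4.2 Diagrams

Let $\varphi$ be a soft formula of length at most $\ell$, and put $N=\ell^2$.

**Definition 2.** A *diagram* of $\varphi$ consists of the following data.

- A set $V$ of at most $N$ sorted nodes. Some nodes have one well-sorted *definition* $v\doteq f(v_1,\dots,v_k)$, and no two definitions have the same right-hand side. The other nodes are *leaves*.
- A sort-preserving map $\nu$ from the ADT subterms of $\varphi$ to $V$, such that $\nu(f(t_1,\dots,t_k))\doteq f(\nu(t_1),\dots,\nu(t_k))$.
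- An equivalence $E$ on $V$ relating only nodes of the same sort, and a set $J\subseteq V$.
- A marking of each node as wide or narrow. Each narrow node $v$ has a track $R_v$ of its sort.

Writing $[v]$ for the $E$-class of $v$, we require:

- **(D1)** If $v\doteq f(\bar v)$, $w\doteq g(\bar w)$ and $vEw$, then $f=g$ and $v_iEw_i$ for all $i$.
- **(D2)** The graph with edges $[v]\to[v_i]$, for all definitions $v\doteq f(\bar v)$, is acyclic.
- **(D3)** If $vEw$ and $v\ne w$, then $v,w\in J$, and they are both wide or both narrow with the same track.
- **(D4)** If a leaf is $E$-equivalent to a node $v\doteq f(\bar v)$, then $v_i\in J$ for at least two indices $i$.
- **(D5)** The arguments in the definition of a narrow node are narrow.

The nodes stand for pairwise distinct terms. The relation $E$ says which of them the automaton confuses, and $J$ lists those that can be made arbitrarily large.

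The *constraint* $\Psi$ of a diagram has an unknown $n_v\ge1$ for each node, together with the integer variables of $\varphi$. It is the conjunction of the following conditions.

- **(A1)** The formula $\varphi$ holds after replacing $size(t)$ by $n_{\nu(t)}$, and the atoms $s=t$, $s\neq t$, $s\approx t$ by the truth values of $\nu(s)=\nu(t)$, $\nu(s)\neq\nu(t)$, $\nu(s)E\nu(t)$.
- **(A2)** $n_v=1+\sum_i n_{v_i}$ for each definition $v\doteq f(\bar v)$.
- **(A3)** The sort of $v$ and $n_v$ form a wide pair iff $v$ is marked wide. Also, $n_v>n_w$ whenever $v\in J$ and $w\notin J$.
- **(A4)** The terms $R_v\langle n_v\rangle$ of the narrow nodes exist, are pairwise distinct, and satisfy the definitions of the narrow nodes.

By Lemma 2, $\Psi$ is an existential Presburger formula computable in polynomial time. A solution of $\Psi$ is *$M$-good* if $n_v\ge M$ for all $v\in J$, and $n_v\equiv n_w\pmod M$ whenever $vEw$.

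### 4.3 Diagrams To Terms

**Lemma 3.** *For every diagram of $\varphi$ and every congruence $\approx$, there is $M$ with the following property. For each $M$-good solution of $\Psi$, there is an injective, sort-preserving map $\alpha$ from $V$ to ground terms that respects the definitions, has $size(\alpha(v))=n_v$, and has $\alpha(v)\approx\alpha(w)$ whenever $vEw$.*

By (A1), the assignment $x\mapsto\alpha(\nu(x))$ then satisfies $\varphi$ under $\approx$.

*Proof.* Apply Lemma 1 to the signature refined by $\approx$, and call the resulting period $\rho'$. Choose a common multiple $m$ of $\rho$ and $\rho'$ such that, for all $n\ge m$:

(a) a class of $\approx$ has a term of size $n$ iff it has one of size $n+m$;

(b) for $R\in\mathcal R$, if $R\langle n\rangle$ exists, then $R\langle n+m\rangle$ exists and is congruent to it.

Condition (a) can be met by Parikh's theorem. Condition (b) can be met because the classes along a ray are ultimately periodic.

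Let $a$ be the maximal arity. Choose a multiple $M$ of $m$ that exceeds $b$ and $(2a+N)m$. Take it so large that every thick pair of the refined signature has at least $N$ terms of each size $n\ge M$ in its residue class.

*The greedy assignment.* Put $\alpha(v)=R_v\langle n_v\rangle$ for narrow $v$. Then process the wide nodes by increasing $n_v$, taking defined nodes before leaves of the same size. A node $v\doteq f(\bar v)$ receives $f(\alpha(\bar v))$. A leaf receives a term of its sort and size that has not been used yet, which exists by Lemma 2(1).

Every such assignment is injective. Narrow nodes have distinct values by (A4), and they differ from wide nodes by (A3). A wide leaf differs from all earlier nodes by choice. A wide defined node is larger than every earlier wide leaf. It differs from the earlier defined nodes because their definitions differ and $\alpha$ is injective so far.

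It remains to choose the leaves so that $E$ is respected. Let $V_2$ be the set of wide nodes in $J$, and let $V_1=V\setminus V_2$. Both sets are unions of $E$-classes by (D3). By (A3), all of $V_1$ is processed before $V_2$.

Process $V_1$ arbitrarily. A non-singleton $E$-class in $V_1$ lies on one ray, at sizes at least $M$ that agree modulo $m$. By (b), its values are congruent. So each $E$-class $e\subseteq V_1$ has all its values in one class $q_e$ of $\approx$.

*Target states.* By induction along (D2), we choose a class $q_e$ for each $E$-class $e\subseteq V_2$, so that:

$(\ast)$ for every $v\in e$, the class $q_e$ has a term of size $n_v$, and it has at least $N$ such terms if $v$ is a leaf.

First suppose that $e$ contains only leaves. Let $\sigma$ be their sort, and $r$ the common residue of their sizes modulo $m$. Since they are wide, $|\mathbb T_\sigma^n|$ is unbounded on $n\equiv r\pmod m$. Hence some class $q$ of sort $\sigma$ has unboundedly many terms per size on this progression. The pair $(q,r\bmod\rho')$ is then thick in the refined signature, and we take $q_e=q$.

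Now suppose that $e$ contains a node $v\doteq f(v_1,\dots,v_k)$. Put $q_e=f(q_{[v_1]},\dots,q_{[v_k]})$. By (D1), this does not depend on the choice of $v$. Each $q_{[v_i]}$ has a term of size $n_{v_i}$, so $(\ast)$ holds for the defined nodes by (A2).

Let $x\in e$ be a leaf. By (D4), two argument positions of $v$ hold nodes of $J$, say the first two. By (a), each $q_{[v_i]}$ has a term of some size $h_i<2m$ with $h_i\equiv n_{v_i}\pmod m$, and we may take $h_1,h_2\ge m$. Since $n_x\equiv n_v\pmod m$ and $n_x\ge M$, we have

$$n_x=1+\textstyle\sum_i h_i+jm\qquad\text{for some } j\ge N.$$

For each $0\le i\le j$, use (a) to replace the first two arguments by congruent terms of sizes $h_1+im$ and $h_2+(j-i)m$. This gives $j+1$ distinct terms of size $n_x$ in $q_e$, and proves $(\ast)$.

Finally, process $V_2$, choosing the value of each leaf $v$ inside $q_{[v]}$. This is possible by $(\ast)$, since fewer than $N$ terms have been used. Each defined node $v$ then falls into $q_{[v]}$ automatically. □

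### 4.4 A Universal Automaton

For a nonempty path $p$, let $\mathit{Even}_p$ be the set of terms $t$ for which the largest $j$ such that $t|_{p^j}$ exists is even. These sets generalize the *EvenLeft* language of [15]. They satisfy:

$$\text{if } t|_p \text{ exists, then exactly one of } t \text{ and } t|_p \text{ is in } \mathit{Even}_p. \tag{2}$$

An automaton with $(2|p|)^{|p|}$ states per sort recognizes $\mathit{Even}_p$. For each cyclic shift $p'$ of $p$, it stores, modulo $2|p|$, the length of the longest prefix of $p'p'\cdots$ that is a path of the term.

Fix $K\ge\max(b,\rho)$. Let $\sim_0$ be the coarsest congruence under which the following sets are saturated:

- each singleton $\{t\}$ with $size(t)\le K$;
- each set $\{t\mid size(t)\equiv r \pmod{K!}\}$;
- each ray of $\mathcal R$;
- each set $\mathit{Even}_p$ with $1\le|p|\le\ell$.

Define $f(\bar s)\sim_{d+1}g(\bar t)$ iff $f=g$ and $s_i\sim_d t_i$ for all $i$. By induction, $\sim_{d+1}$ is a congruence refining $\sim_d$.

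**Lemma 4.** *If $\varphi$ is satisfiable under $\sim_N$, then the constraint of some diagram of $\varphi$ has a solution in which $n_v>K$ for $v\in J$, and $n_v\equiv n_w\pmod{K!}$ for $vEw$.*

*Proof.* Fix a solution, and let $V_0$ be the set of values of the ADT subterms of $\varphi$. Then $|V_0|\le\ell$. Call a term *large* if its size exceeds $K$. Any other term is alone in its $\sim_0$-class.

The *heavy child* of a term is its leftmost child of maximal size. Let $W$ consist of the terms reached from $V_0$ by fewer than $\ell$ steps to the heavy child. Since $|W|\le N$, a partition of $W$ can be strictly refined fewer than $N$ times. Hence $\sim_d$ and $\sim_{d+1}$ agree on $W$ for some $d<N$. Write $\sim$ for $\sim_d$. Then:

$$\text{congruent terms of } W \text{ have the same root and congruent children.} \tag{3}$$

*Closing the set of nodes.* Start from $V=V_0$ and apply the following rule as long as it adds a term. Suppose that $v,w\in V$, that $v\sim w$, that all children of $w$ are in $V$, and that at most one argument position of $w$ holds a large term. Then add the children of $v$ to $V$.

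We maintain two properties. Every term of $V$ is congruent to a term of $V_0$. Every term of $V$ is also reached from $V_0$ by fewer than $\ell$ heavy steps within $V$, so $V\subseteq W$.

Consider an application of the rule. By (3), the children of $v$ that are not large coincide with the corresponding children of $w$. So the new term is the only large child of $v$. It is the heavy child, and it is congruent to a child of $w$, hence to a term of $V_0$.

Suppose that the chain leading to the new term had $\ell$ steps. Its $\ell+1$ terms lie in at most $\ell$ classes, so two of them are congruent. One is a subterm of the other at depth between $1$ and $\ell$, contradicting (2). Thus both properties persist, and the process stops with $|V|\le N$.

*The diagram.* A term of $V$ is a defined node iff all its children are in $V$. Let $\nu$ be evaluation, let $E$ be $\sim$ restricted to $V$, and let $J$ be the set of large terms of $V$. Put $n_v=size(v)$, and mark each term as wide or narrow according to its sort and size. For each $E$-class of narrow terms, choose a track containing one member.

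Condition (D1) follows from (3). Condition (D4) holds because the rule no longer applies, and (D5) follows from Lemma 2(2).

For (D3), distinct congruent terms are large, and their sizes agree modulo $\rho$. So they are both wide or both narrow. In the narrow case their sizes exceed $b$, so the chosen track is a ray. Rays of $\mathcal R$ are saturated, so this track contains the whole class.

For (D2), suppose that there is a cycle. There are at most $\ell$ classes, so there is a cycle of length $j\le\ell$. It gives terms $u_0,\dots,u_j=u_0$ and contexts $C_i$, each with its hole at depth one, such that $u_i\sim C_i[u_{i+1}]$. Hence $u_0\sim C_0[\cdots C_{j-1}[u_0]\cdots]$, which contradicts (2).

Condition (A1) holds because $\sim_N$ refines $\sim$. Conditions (A2)–(A4) and the claims about sizes hold by construction. □

### 4.5 Removing the Modulus

It remains to pass from the single modulus $K!$ to all moduli. This step is a quantitative form of an argument used for semilinear sets [4, 5, 20].

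A *linearization* of $\Psi$ is obtained by choosing a set of its inequalities that propositionally implies $\Psi$. We write it as a system $A\mathbf x=\mathbf c$ over $\mathbb N$, using slack variables and differences for the integer variables. The unknown $n_v$ becomes a coordinate $x_v$.

A *witness* for a diagram is a linearization together with a nonnegative integer vector $\mathbf y$ and an integer vector $\mathbf z$, such that

$$A\mathbf y=0,\qquad y_v>0\ \text{ for } v\in J,$$
$$A\mathbf z=\mathbf c,\qquad z_i\ge0\ \text{ if } y_i=0,\qquad z_v=z_w\ \text{ for } vEw.$$

Once the support of $\mathbf y$ is fixed, these conditions form an integer linear program. So if a witness exists, there is one of polynomial size.

**Lemma 5.** *A diagram with a witness has $M$-good solutions for all $M$. Moreover, there is a polynomial $p$ such that, for $K\ge2^{p(\ell)}$, the diagram given by Lemma 4 has a witness.*

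*Proof.* Given a witness, the vector $\mathbf z+kM\mathbf y$ is an $M$-good solution for all large $k$.

For the second claim, linearize $\Psi$ using the inequalities true in the solution from Lemma 4. Let $\mathbf x$ be the resulting vector. Write $\mathbf x=\mathbf x^0+\mathbf y$, where $\mathbf x^0\le\mathbf x$ is a minimal nonnegative solution. Then $A\mathbf y=0$. Minimal solutions have polynomial bit length [19], so $y_v>0$ for $v\in J$ if $p$ is large enough.

Consider the following system over $\mathbb Z$:

$$A\mathbf z=\mathbf c,\qquad z_i=x^0_i\ \text{ if } y_i=0,\qquad z_v=z_w\ \text{ for } vEw.$$

Its size is polynomial in $\ell$, independently of $K$, and $\mathbf x$ solves it modulo $K!$. Its Smith normal form consists of equations $\delta u=\gamma$ whose coefficients have polynomial bit length [13].

If one of these equations has no integer solution, then it has none modulo $|\delta|$ when $\delta\ne0$, and none modulo $|\gamma|+1$ when $\delta=0$. For large enough $p$, this modulus divides $K!$, a contradiction. So the system has an integer solution, which completes the witness. □

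Enlarge $p$ so that $2^{p(\ell)}\ge\max(b,\rho)$. Let $\mathcal U_\ell$ be the congruence $\sim_N$ for $K=2^{p(\ell)}$. It depends only on $\ell$ and the signature.

**Theorem 6.** *For a soft formula $\varphi$ of length at most $\ell$, the following are equivalent:*

1. *$\varphi$ is inevitable;*
2. *$\varphi$ is satisfiable under $\mathcal U_\ell$;*
3. *some diagram of $\varphi$ has a witness.*

*The congruence $\mathcal U_\ell$ has $2^{2^{\ell^{O(1)}}}$ classes. Inevitability is in NP for each fixed signature, and it is decidable when the signature is part of the input.*

*Proof.* The implication $1\Rightarrow2$ is trivial. Lemmas 4 and 5 give $2\Rightarrow3$, and Lemmas 5 and 3 give $3\Rightarrow1$.

A diagram and a witness can be guessed and checked in polynomial time. All the data that depend on the signature are computable from it.

The index of $\sim_0$ is at most $2^{O(K)}\cdot K!\cdot2^{2^{O(\ell)}}$. Passing from $\sim_d$ to $\sim_{d+1}$ increases the index at most polynomially, and there are $\ell^2$ such steps. □

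Diagrams also give a short proof of Hobby's theorem, in the form that we need.

**Proposition 1** (cf. [10])**.** *An inevitable equational formula is satisfiable with $\approx$ read as equality.*

*Proof.* Take a diagram with a witness. By induction along (D2), assign a term $\beta(e)$ to each $E$-class $e$. If $e$ contains $v\doteq f(\bar v)$, put $\beta(e)=f(\beta([v_1]),\dots,\beta([v_k]))$, which is well defined by (D1). Otherwise take any term of the right sort. The assignment $x\mapsto\beta([\nu(x)])$ satisfies every atom counted as true in (A1). □

## 5 Regular Separation of First-Order Representations

**Theorem 7.** *Fix a signature, and let $X$ and $Y$ be given by existential formulas.*

1. *Separability of $X$ and $Y$ is coNP-complete.*
2. *Let $\ell$ be the length of formula (1). If $X$ and $Y$ are separable, then the saturation of $X$ under $\mathcal U_\ell$ separates them.*
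3. *Over $\mathit{Tree}::=\mathit{leaf}\mid node(\mathit{Tree},\mathit{Tree})$, there are equational formulas with $O(n)$ symbols whose relations are separable, but only by automata with at least $2^{2^n}$ states.*

*Proof.* The upper bound and part 2 follow by applying Theorem 6 to formula (1). For hardness, let $Y$ contain all terms of some sort. Let $X=Y$ if a given existential Presburger sentence holds, and $X=\emptyset$ otherwise. Then $X$ and $Y$ are separable iff the sentence is false.

For part 3, let $X$ be equality. Let $Y(x_0,y_0)$ be the following formula, with all other variables existentially quantified:

$$x_n=\mathit{leaf}\ \land\ y_n=node(\mathit{leaf},\mathit{leaf})\ \land\ \bigwedge_{i<n}(\lambda_i\lor\mu_i),$$

where

$$\lambda_i\equiv x_i=node(x_{i+1},u_i)\land y_i=node(y_{i+1},w_i),$$
$$\mu_i\equiv x_i=node(u_i,x_{i+1})\land y_i=node(w_i,y_{i+1}).$$

The relations are disjoint, so they are separable by Proposition 1.

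Consider the $2^{2^n}$ trees that are full down to depth $n$ and carry $\mathit{leaf}$ or $node(\mathit{leaf},\mathit{leaf})$ at each position of that depth. Any two of them satisfy $Y(t,t')$ in some order. A separator accepts $(t,t)$ and rejects $(t,t')$, so the two trees reach different states. □

A relation is regular iff it is separable from its complement. Thus regularity of a relation given by a quantifier-free formula is also in coNP.

We now allow arbitrary quantifiers. We also allow *membership atoms* $t\in L$, where $L$ is a regular language given by an automaton. The resulting class contains Elem, SizeElem and Reg.

Membership atoms can be removed from an existential or soft formula by changing the signature. Take a congruence $\theta$ under which all the languages are saturated, pass to the refined signature, and split into cases according to the classes of the variables. In each case, every subterm has a known class. So each membership atom has a known truth value, and so does each comparison of terms from different classes. Inevitability is preserved, because it suffices to consider congruences that refine $\theta$.

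**Proposition 2.** *Every first-order formula with size constraints and membership atoms is effectively equivalent to an existential formula with membership atoms.*

*Proof.* See Appendix B. □

**Theorem 8.** *Given a signature and two first-order formulas with size constraints and membership atoms, it is decidable whether the relations they define are separable.*

*Proof.* Apply Proposition 2, form the formula (1), remove its membership atoms, and apply Theorem 6. □

## 6 Existence of Regular Invariants

### 6.1 Recursion-Free Systems

A system is *recursion-free* if the dependency graph of its predicates is acyclic. Example 1 shows that such a system can be safe and still have no regular invariant.

**Theorem 9.** *Fix a signature. The existence of a regular invariant for a recursion-free system with existential constraints is in coNEXPTIME. Over $\mathit{Tree}$, it is coNEXPTIME-complete. If the constraints are equational, then a regular invariant exists whenever any invariant does.*

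*Proof.* Following the dependency order, define soft formulas

$$F_Q(\bar y)\equiv\bigvee\exists\bar x.\ \varphi\land F_{Q_1}(\bar t_1)\land\dots\land F_{Q_k}(\bar t_k)\land\bar y\approx\bar t.$$

The disjunction ranges over the clauses $\varphi\land Q_1(\bar t_1)\land\dots\land Q_k(\bar t_k)\to Q(\bar t)$, and $\bar x$ lists the variables of the clause. Under any congruence, these formulas define the least saturated interpretation that satisfies the definite clauses.

Let $F$ be the disjunction of the query bodies, with each $Q$ replaced by $F_Q$. A regular invariant exists iff $F$ is not inevitable. The length of $F$ is at most exponential, so Theorem 6 gives the upper bound.

If $F$ is equational and inevitable, then by Proposition 1 the least model of the definite clauses violates a query. This proves the last claim.

For hardness, the success problem for nonrecursive definite logic programs with function symbols is NEXPTIME-hard [6]. Any signature can be coded in $\mathit{Tree}$ while preserving unifiability. By the last claim, the goal fails iff the corresponding system has a regular invariant. □

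### 6.2 Generative Systems

**Definition 3.** A system is *generative* if every definite clause with a predicate in its body has the form

$$Q_1(\bar x_1)\land\dots\land Q_k(\bar x_k)\to Q(\bar t),$$

where the arguments in the body are pairwise distinct variables. Facts and queries are unrestricted.

The five programs used in [15] to compare the classes (*Even*, *EvenLeft*, *IncDec*, *Diag* and *LtGt*) are generative once their equalities are substituted away.

**Theorem 10.** *Fix a signature. Given a generative system with existential constraints and an invariant $I$ defined by existential formulas, it is decidable in coNP whether some regular invariant contains $I$. If $I$ and the constraints of the queries are equational, the answer is always yes.*

*Proof.* We first show that the saturation of $I$ under any congruence satisfies the definite clauses. For facts, this holds because it contains $I$. For another clause, suppose that its body holds in the saturation. The variables of the body are distinct, so we can replace their values by congruent ones that satisfy the body in $I$. The new head belongs to $I$ and is congruent to the old head.

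Hence a regular invariant contains $I$ iff some saturation of $I$ satisfies the queries. Let $F$ be the disjunction of the query bodies, with each $Q(\bar t)$ replaced by $\exists\bar y.\ I_Q(\bar y)\land\bar y\approx\bar t$. The condition says that $F$ is not inevitable, and Theorem 6 applies.

If $F$ were equational and inevitable, then by Proposition 1 the invariant $I$ would violate a query. □

So the regular invariant of *IncDec* is guaranteed by the form of its clauses and of its elementary invariant. *Diag* shows that one disequality removes the guarantee. When $I$ is the least model, Theorem 10 decides whether the system has any regular invariant.

By Proposition 2, the problems in Theorems 9 and 10 remain decidable with arbitrary quantifiers and membership atoms. We claim no complexity bound in that setting.

### 6.3 General Systems

**Theorem 11.** *Over Peano numbers and lists of them, it is undecidable whether a system has a regular invariant. This holds even for safe systems without constraints whose least model interprets every predicate by $x=y$.*

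*Proof.* It is undecidable whether a Turing machine has an infinite run from some configuration, with arbitrary tape contents [12]. By compactness, it has one iff its runs have unbounded length.

Code the tape symbols as numerals, and introduce a predicate $Q_s(l,r,x,y)$ for each state $s$. For every $s$, add the clauses

$$\top\to Q_s(l,r,x,x),\qquad Q_s(l,r,Z,S(y))\to\bot.$$

For a transition from $s$ to $s'$ that reads $a$ and writes $a'$, add the first clause below if it moves right, and the second if it moves left:

$$Q_s(l,cons(a,r),S(x),S(y))\to Q_{s'}(cons(a',l),r,x,y),$$
$$Q_s(cons(u,l),cons(a,r),S(x),S(y))\to Q_{s'}(l,cons(u,cons(a',r)),x,y).$$

The least model is $x=y$, and it satisfies the queries.

Suppose that the runs have unbounded length. Every congruence has $S^i(Z)\approx S^{i+j}(Z)$ for some $i$ and some $j>0$. Choose a state $s$ and lists $l,r$ that support a run of $i$ steps. A saturated invariant must contain $Q_s(l,r,S^i(Z),S^{i+j}(Z))$. After $i$ steps it violates a query. So there is no regular invariant.

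Suppose instead that all runs have length at most $T$. Then at most $T$ transition clauses can be applied in succession. Indeed, list entries that are not tape symbols are never read, so they can be replaced by tape symbols.

The tuples from which no query body is reachable form an invariant. No clause body repeats a variable, so membership in this invariant depends only on a bounded top part of each argument. Hence the invariant is regular. □

## 7 Related Work

**Regular invariants.** The classes studied here, and the inference of regular invariants by finite model finding, come from [15]. Haudebourg et al. [8] and Maire and Genet [17] give other inference procedures. These methods search for an automaton or a counterexample. Our procedure covers, for the systems of Sections 6.1 and 6.2, the remaining outcome: the program is safe and no suitable automaton exists.

**Separability.** Choffrut and Grigorieff [4] decided recognizable separability of semilinear sets, and Clemente et al. [5] extended this to reachability sets of vector addition systems. Rojas Collins, Köcher and Zetzsche [20] proved coNP-completeness for existential Presburger formulas, strengthening the result of Hague et al. [7] on monadic decomposability. Their theorem is the case of Theorem 7(1) for Peano numbers, and Lemma 5 uses the arithmetic idea of this line of work. Barceló, Figueira and Morvan [2] proved the corresponding problem for automatic relations undecidable. We know of no earlier decision procedure for Elem or SizeElem relations over trees.

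**Finite algebras and unification.** Braitt, Hobby and Silberger [3] conjectured that two non-unifiable terms are never equal in some finite algebra, and Hobby [10] proved it. Proposition 1 restates that theorem, and the equational claims of Section 6 are consequences of it. Refuting a cycle by parity along a path also comes from these papers. Conditions (D1) and (D2) are the usual conditions on a unification relation. The word "inevitable" is borrowed from Ash [1].

**ADTs with size constraints.** Satisfying disequalities by counting the terms of each size goes back to Korovin and Voronkov [14] and Zhang et al. [21]. It also underlies the expanding signatures of Hojjat and Rümmer [11]. We make no expansion assumption, since we must count within the states of an arbitrary automaton. Lemma 1 is a tree version of the description of slender regular languages [18]. Proposition 2 is a variant of the quantifier elimination of [21], which we prove in order to cover all many-sorted signatures and membership atoms.

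**Logic programs.** Clauses of the shape in Definition 3 were studied by Limet and Salzer [16]. Hillebrand et al. [9] used Turing machine mortality to prove undecidability of boundedness problems for Datalog, and Theorem 11 reduces from the same problem.

## 8 Conclusion

Although first-order and regular representations are incomparable, it is decidable when an automaton separates two first-order relations with size constraints. For existential formulas over a fixed signature, failure has a short certificate, and success is always achieved by one explicit automaton. This decides the existence of regular invariants for recursion-free systems, and for generative systems whose least model is given by a formula. With pattern matching in recursive clauses, the problem is undecidable.

We have not determined the complexity of separability when the signature is part of the input. Another open direction is to allow several measures at once, such as both the size and the length of a list.

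## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Call a sort *recursive* if it has a loop. Call a term *inert* if none of its subterms, including itself, has a recursive sort. No sort repeats along a branch of an inert term, so there are finitely many inert terms.

Let $G$ be the finite multigraph whose vertices are the sorts. Its edges are the contexts $f(t_1,\dots,\square,\dots,t_k)$ with all $t_i$ inert, directed from the sort of the root to the sort of the hole. The size of a cycle is the total size of its edges. Choose one loop for each recursive sort. Let $\rho$ be a common multiple of the sizes of these loops and of all simple cycles of $G$.

A term $t$ that is not inert falls under one of three cases.

*Case 1: two incomparable positions of $t$ have recursive sorts.* For $0\le i\le k$, insert loops of total size $i\rho$ at the first position and $(k-i)\rho$ at the second. This gives $k+1$ distinct terms of size $size(t)+k\rho$.

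Otherwise the positions of recursive sort lie on one branch. Then $t=e_1[\cdots e_j[s]\cdots]$, where $e_1\cdots e_j$ is a walk in $G$, and $s$ has a recursive sort and inert children. A term of this form determines its walk, because $s$ sits at its deepest position of recursive sort.

*Case 2: the walk shares vertices with two different simple cycles.* Insert copies of the first cycle of total size $i\rho$, and copies of the second of total size $(k-i)\rho$. Some edge belongs to only one of the cycles, so different values of $i$ give different walks. Again we obtain $k+1$ terms of size $size(t)+k\rho$.

*Case 3: the walk meets at most one simple cycle.* If it meets none, it repeats no vertex. Suppose that it meets exactly one, say $\gamma$. It repeats no vertex before its first visit to $\gamma$ or after its last. The part between these visits can be closed by an arc of $\gamma$, so each of its edges lies on a simple cycle, which must be $\gamma$.

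The walk is therefore $u\gamma^jw$, with $u$ and $w$ of bounded length. Hence the inert terms and the terms of Case 3 are covered by a computable finite set together with a computable finite family $\mathcal R$ of rays.

Call $(\sigma,r)$ thick if some term of sort $\sigma$ and size $n_0\equiv r\pmod\rho$ falls under Case 1 or Case 2. These terms form an effectively regular set, so we can decide thickness and compute such an $n_0$. For a thick pair, $|\mathbb T_\sigma^{n_0+k\rho}|\ge k+1$ for all $k$. For a thin pair, every term lies in the finite set or on a ray of $\mathcal R$, and each ray has at most one term of each size. A sufficiently large $B$, computable from these data, gives both claims. □

### A.2 Proof of Lemma 2

If $n>b$, then $n/B-B>B+N$. This proves part 1.

A narrow term either has size at most $b$, or belongs to a thin pair and has size greater than $B$. In both cases it lies on a track. Now suppose that $t$ has a wide subterm. Replacing that subterm gives more than $B$ terms with the sort and size of $t$. So the pair of $t$ is thick, and $size(t)>b$. Thus $t$ is wide, which proves part 2.

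For part 3, the set of sizes on a track is a singleton or an arithmetic progression. For rays $R$ and $R'$, the set of $n$ with $R\langle n\rangle\in R'$ is effectively ultimately periodic, because $R'$ is regular. This defines $R\langle n\rangle=R'\langle n'\rangle$ and its negation. If one track is a singleton, a membership test suffices.

Finally, consider a ray $\{C[D^j[s]]\}$. For $j\ge1$, its terms have a fixed root constructor. All their children but one are fixed, and the remaining child runs along another ray. So an equation $R\langle n\rangle=f(R_1\langle n_1\rangle,\dots,R_k\langle n_k\rangle)$ reduces to equations of the previous kind. The term with $j=0$, and the term of a singleton track, are decomposed directly. Only finitely many rays arise, all determined by the signature, so the formulas are computable in polynomial time. □

## B Arbitrary Quantifiers

We prove Proposition 2, starting with an observation.

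**Size vectors.** For an existential formula with membership atoms, consider the vectors formed by the sizes of the ADT variables and the values of the integer variables in its solutions. This set is effectively Presburger definable.

Indeed, remove the membership atoms as in Section 5, and take all diagrams in which $J=\emptyset$ and $E$ is the identity. Every solution of the formula gives such a diagram on the values of its subterms. Conversely, every solution of the constraint of such a diagram is $M$-good for all $M$, so Lemma 3 realizes it. The required set is thus a finite union of projections of these constraints.

**Shapes.** It suffices to express the negation of an existential formula $\varphi(\bar x,\bar\imath)$, where $\bar\imath$ are integer variables. After refining the signature and splitting on the classes of $\bar x$, we may assume that $\varphi$ has no membership atoms. Formulas over the refined signature translate back using membership atoms. We may also assume that every variable of $\bar x$ occurs in $\varphi$.

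Let $\ell$ be the length of $\varphi$. Define wide terms and tracks using an $N$ that exceeds $\ell$ plus the maximal number of positions of depth at most $2\ell$ in a value of $\bar x$.

The *shape* of a tuple $\bar a$ records, for its positions of depth at most $2\ell$, their constructors, the equalities between their subterms, and the tracks containing those subterms. There are finitely many shapes. Each is described by an existential formula $\delta(\bar x,\bar u)$ with membership atoms, where $\bar u$ names the subterms at those positions.

**Claim.** *If $\bar a$ and $\bar a'$ have the same shape and the same sizes at these positions, then $\varphi(\bar a,\bar\imath)$ implies $\varphi(\bar a',\bar\imath)$.*

*Proof.* Let $U$ and $U'$ be the two sets of subterms at these positions, and let $h:U\to U'$ be the bijection that matches positions. It preserves sorts, sizes and root constructors. It fixes narrow terms, since a track has at most one term of each size.

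Let $V$ be the set of values of the subterms of $\varphi$ in a solution extending $(\bar a,\bar\imath)$. Call a term of $V$ defined if all its children are in $V$, and a leaf otherwise. Let $V'$ consist of the terms reached from $\bar a$ by descending through defined terms. They occur in $\bar a$ at depth less than $\ell$.

Define $\alpha$ on $V$ as follows. It is $h$ on $V'$ and the identity on narrow terms. Process the remaining terms in the greedy order of Lemma 3, giving each leaf a *fresh* value of the same sort and size that is unused and lies outside $U'$. Then $\alpha$ preserves sorts, sizes and definitions, and it sends $\bar a$ to $\bar a'$. It remains to show that $\alpha$ is injective, for then it preserves the truth of every atom.

Take a collision $\alpha(v)=\alpha(u)$ with $v\ne u$ of least size. Both terms are wide, and neither received a fresh value. They are not both in $V'$. By minimality, they are not both defined. So we may assume that $u$ is a leaf in $V'$ and $v$ is a defined term outside $V'$.

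Let $w$ be reached from $v$ along a path $p$ through defined terms. Then $|p|<\ell$, so $\alpha(w)=h(u)|_p=h(u|_p)$. We show by induction on the size of $w$ that $w=u|_p$.

- If $w\in V'$, this follows from the injectivity of $h$.
- If $w$ is narrow, then $u|_p$ is narrow too, and both are fixed.
- The value of $w$ is not fresh, because it lies in $U'$.
- Otherwise $w$ is defined. It has the same root as $u|_p$, and the same children by induction.

For the empty path this gives $v=u$, a contradiction. □

Let $\pi_\delta$ be the Presburger formula defining the vectors $(size(\bar u),\bar\imath)$ that arise from solutions of $\delta\land\varphi$. Every tuple has exactly one shape, and it determines $\bar u$. By the claim,

$$\neg\varphi(\bar x,\bar\imath)\iff\bigvee_\delta\exists\bar u.\ \delta(\bar x,\bar u)\land\neg\pi_\delta(size(\bar u),\bar\imath).$$

By quantifier elimination for Presburger arithmetic, each $\neg\pi_\delta$ has an existential equivalent. This proves Proposition 2. □
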